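# The Price of Asymptotic Normality for Combined Regression Estimators

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fan and Ullah (1999) combined a parametric and a kernel regression estimator by an estimated weight, and stated that the result is asymptotically normal at rate $\sqrt n$ when the parametric model is correct. We observe that the limit need not be normal, and we determine what normality costs any estimator that keeps the benefit of combining. We consider random design on a cube with known density, standard normal errors, and a linear model with $q$ parameters. The benefit is the reduction in integrated risk achieved by the best fixed weight on a kernel smooth of the residuals. It is measured within sup-norm distance $O(n^{-1/2}a^{-d/4})$ of a point of the model, where $a$ is the bandwidth.

For positive definite kernels, an estimator that keeps the whole benefit up to $O(1/n)$ fails to be asymptotically normal at almost every point. The lightest attainable tail is $\exp\{-(1+o(1))u^2/(16\log u)\}$. A regular asymptotically normal estimator can keep any fraction $\gamma<1$, and its least integrated asymptotic variance is exactly $q+2M^2$, where $E(|N(0,1)|-M)_+^2=1-\gamma$. An estimator that only estimates the weight cannot be asymptotically normal and keep a positive fraction.

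*AMS subject classifications:* 62G08, 62G20, 62C20.

*Key words and phrases:* asymptotic distribution; convex combination; kernel estimation; lower bound; oracle inequality.

## 1. INTRODUCTION

Let $\{Y_i,X_i\}_{i=1}^n$ be independent observations satisfying

$$Y_i=\theta(X_i)+\varepsilon_i,\qquad X_i\in R^d. \tag{1.1}$$

Let $\hat f$ be the least squares fit of a parametric model and $\hat g$ the Nadaraya–Watson estimate with kernel $K$ and bandwidth $a$. Building on Ullah and Vinod (1993) and Burman and Chaudhuri (1994), Fan and Ullah (1999) studied $\hat\theta=\hat\lambda\hat f+(1-\hat\lambda)\hat g$, with $\hat\lambda$ chosen by least squares. They sought its limit distribution for use in inference. Their Theorem 3.3 states that $\sqrt n\{\hat\theta(x)-\theta(x)\}$ is asymptotically normal under correct specification.

The limit in fact contains a product of two normal variables (Proposition 2.1 below). One may hope to remove the product by a better weight, perhaps based on a second bandwidth as in Section 7 of their paper, or by a different estimator altogether. The estimator $\hat f$ is asymptotically normal, but it gives up the reduction in risk that motivates combining. We ask how much of that reduction an asymptotically normal estimator can keep, and at what variance.

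Two lines of earlier work bear on this question. The first concerns risk. For fixed design and empirical loss, Bellec (2018) showed that one can match the better of two affine estimators up to $O(1/n)$. Peng (2026) obtained the same remainder against their best convex combination and proved it rate optimal. These results set the standard for risk, but do not say which limit laws are compatible with it.

The second line concerns distributions. Hjort and Claeskens (2003) and Pötscher (2006) derived non-normal limits for model averaging estimators in fixed dimension. There, non-normality can be avoided, since least squares in the largest model is asymptotically normal and has risk $O(1/n)$. Brown and Low (1996), Yang (2005), and Leeb and Pötscher (2008) showed that superefficiency or consistent model selection inflates the risk elsewhere, and Bickel (1984) studied the trade-off between risk at a model and maximum risk. Those results require the estimator to be especially good at the model. We allow any finite asymptotic variance, and show that the shape of the limit is itself an obstruction.

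Our results hold under Assumption A below, which includes Gaussian errors and a linear model, and for the local risk criterion of Definition 2.2. Call the risk reduction achieved by the best fixed weight the *oracle gain*. For a positive definite kernel, such as the normal kernel, we prove the following.

(i) Keeping the whole oracle gain up to $O(1/n)$ rules out a normal limit at almost every $x$. We find the lightest possible tail, including the constant in its exponent.

(ii) Any fraction $\gamma<1$ of the gain is compatible with normality. We find the least integrated variance of a regular estimator that keeps this fraction, and construct an estimator attaining it.

(iii) The construction has to be nonlinear in the smoothed residuals. If only the weight is estimated, keeping any positive fraction forces tails at least as heavy as exponential.

If the Fourier transform of $K$ changes sign, the oracle is weaker. The whole gain is then compatible with normality, and we again obtain the exact variance.

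Section 2 sets up the problem and Section 3 gives the two main tools. Sections 4 and 5 treat normal and non-normal limits. Section 6 discusses scope, and Section 7 contains the proofs.

We write $N$ for a standard normal variable, $\Phi$ for its distribution function, and $[y]_M=\max\{-M,\min(y,M)\}$. We also put

$$H(M)=E(|N|-M)_+^2=2\{(1+M^2)\Phi(-M)-M\Phi'(M)\},\qquad M\ge0 .$$

The function $H$ is convex and decreases strictly from 1 to 0. Moreover $H(M)\le e^{-M^2/2}$, and $\log H(M)\sim-M^2/2$ as $M\to\infty$.

## 2. THE COMBINED ESTIMATOR AND ITS ORACLE

We first examine the estimator of Fan and Ullah in the linear case, for which their proofs are written.

**PROPOSITION 2.1.** *Let $d=1$, let $X$ and $\varepsilon$ be independent standard normal, and let $\theta=0$. Use the model $\beta x$, the normal kernel, and $a=n^{-1/5}$. Then the estimator* (2.11) *of Fan and Ullah* (1999) *satisfies*

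$$\sqrt n\,\hat\theta(x)\to xN_1+c(x)N_2N_3$$

*in distribution, where $c(x)\neq0$ and the $N_j$ are independent standard normal variables.*

The fourth cumulant of this limit is $6c(x)^4$, so it is not normal. The product comes from the cubic term in their Proposition 3.2.

From now on we work under the following conditions.

**Assumption A.** (A1) The $X_i$ have a known, continuous, positive density $h$ on $\mathcal X=[0,1]^d$. The $\varepsilon_i$ are standard normal and independent of the $X_i$. We write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the norm and inner product of $L^2(h)$.

(A2) The parametric model is $\{\beta'\varphi:\beta\in R^q\}$, where the components of $\varphi$ are continuous and orthonormal in $L^2(h)$. We fix a point $\theta_0=\beta_0'\varphi$ of the model.

(A3) $K$ is a product kernel. Its factor $k$ is a bounded even probability density with finite variance and integrable Fourier transform.

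(A4) $a\asymp n^{-\nu}$ with $0<\nu<1/d$.

The normal, triangular and Epanechnikov kernels satisfy (A3). Fan and Ullah use $\nu=1/(d+4)$. To keep its moments finite, we set the least squares fit $\hat f=\hat\beta'\varphi$ to zero when $n^{-1}\sum\varphi(X_i)\varphi(X_i)'$ has an eigenvalue below $1/2$.

Let $S$ be the Nadaraya–Watson smoother, with $0/0=0$. The fixed-weight combinations are

$$\hat\theta_w=\hat f+w\hat D,\qquad \hat D=S(Y-\hat f),\qquad 0\le w\le1. \tag{2.1}$$

This is the residual form of Mays, Birch, and Starnes (2001). *If $\theta_0$ is constant, for example if $\beta_0=0$, all our results also hold with $\hat D=\hat g-\hat f$.* In that case (2.1) is exactly the family of Fan and Ullah, with $w=1-\lambda$.

An estimator $\tilde\theta$ is any sequence of jointly measurable functions of $x$ and the data. Its gain and the oracle gain are

$$\mathrm{Gain}_n(\tilde\theta,\theta)=nE_\theta\|\hat f-\theta\|^2-nE_\theta\|\tilde\theta-\theta\|^2,\qquad G_n(\theta)=\max_{0\le w\le1}\mathrm{Gain}_n(\hat\theta_w,\theta).$$

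Put $\delta_n=n^{-1/2}a^{-d/4}$. A *local sequence* is one of the form

$$\theta_n=\theta_0+\delta_n\Delta_n,\qquad \sup_n\sup_x|\Delta_n(x)|<\infty. \tag{2.2}$$

The distance $\delta_n$ is that of Härdle and Mammen (1993). It lies between $n^{-1/2}$ and $(na^d)^{-1/2}$, so it belongs to the approximately correct range of Fan and Ullah. Unlike them, we let the direction depend on $n$, as any uniform risk bound must.

**DEFINITION 2.2.** Let $r:[0,\infty)\to[0,\infty)$ be continuous. An estimator has *regret at most $r$* if, for every local sequence,

$$\limsup_n\{G_n(\theta_n)-\mathrm{Gain}_n(\tilde\theta,\theta_n)-r(G_n(\theta_n))\}\le0 .$$

It *keeps the fraction* $\gamma\in(0,1]$ if this holds with $r(g)=(1-\gamma)g+C$ for some constant $C$. It has *regret of order* $\alpha\in[0,1)$ if this holds with $r(g)=C(1+g)^\alpha$.

Both $\gamma=1$ and $\alpha=0$ mean *bounded regret*: locally, the risk is within $O(1/n)$ of that of the best weight.

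Let $\hat K$ be the Fourier transform of $K$, and let $L$ be the function whose transform is $\max(\hat K,0)$. Define

$$R=\int K^2,\qquad R_+=\int L^2,\qquad \rho=R_+/R .$$

Thus $\rho=1$ exactly when $K$ is positive definite. For a function $J$ we write $J_a=a^{-d}J(\cdot/a)$, $J_{xi}=J((x-X_i)/a)$ and $J_{ij}=J((X_i-X_j)/a)$. For a local sequence, let $\Delta_n^\perp=\Delta_n-\langle\Delta_n,\varphi\rangle'\varphi$ and $v_n=\sqrt h\,\Delta_n^\perp$, extended by zero outside $\mathcal X$.

**LEMMA 2.3.** *Under Assumption A, every local sequence satisfies*

$$G_n(\theta_n)=(\kappa_n)_+^2/R+o(1),\qquad \kappa_n=\int v_n\,(K_a*v_n).$$

## 3. A LOWER BOUND AND A CLASS OF ESTIMATORS

Let $P_0$ be the law of the data under $\theta_0$. For an estimator $\tilde\theta$ put

$$\xi_n(x)=\sqrt{nh(x)}\{\tilde\theta(x)-\theta_0(x)\},\qquad \xi_n^\circ(x)=\sqrt{nh(x)}\{\tilde\theta(x)-\hat f(x)\}.$$

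The first tool converts light tails under $P_0$ into regret nearby.

**LEMMA 3.1.** *Let Assumption A hold and let $\tilde\theta$ have regret at most $r$. Let $W_n$ be $\xi_n$ or $\xi_n^\circ$. Fix $t>0$, $0<\eta\le1$, a measurable set $\mathcal A\subset\mathcal X$, and a measurable function $M(\cdot)\ge0$. If*

$$\limsup_nP_0\{|W_n(x)|>\sqrt2\,tM(x)\}\le e^{-(1+\eta)^2t^2/2}\qquad\text{for all }x\in\mathcal A, \tag{3.1}$$

*then*

$$2t^2\Big\{\int_{\mathcal A}H(M(x))\,dx-2e^{-\eta^2t^2/4}\Big\}\le\Big[2\sqrt q+\{2(1-\rho)t^2+r(2\rho t^2)\}^{1/2}\Big]^2. \tag{3.2}$$

The proof uses a prior with random signs, as in minimax testing (Ingster and Suslina, 2003), and a change of measure in the spirit of Brown and Low (1996). The perturbations $\delta_n\Delta_n$ that it uses are smooth, and for $\nu=1/(d+4)$ their $C^2$ norms tend to zero. For that bandwidth, our lower bounds therefore apply to any estimator satisfying the corresponding oracle inequality on a $C^2$ ball around $\theta_0$.

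For the constructions, let $\hat\varepsilon_i=Y_i-\hat f(X_i)$ and

$$N_n(x)=\frac1{\sqrt{R_+na^d}}\sum_i\frac{L_{xi}\hat\varepsilon_i}{\sqrt{h(X_i)}},\qquad Z_n=\frac1{\sqrt{2R_+n^2a^d}}\sum_{i\ne j}\frac{L_{ij}\hat\varepsilon_i\hat\varepsilon_j}{\sqrt{h(X_i)h(X_j)}}.$$

Here $N_n$ is a standardized smooth of the residuals, and $Z_n$ is a specification statistic of the type in Zheng (1996). The use of $L$ in place of $K$ follows an idea in Cline (1988). We consider

$$\tilde\theta_F(x)=\hat f(x)+\frac{F(Z_n,N_n(x))}{\sqrt{nh(x)}}. \tag{3.3}$$

Let $\mathcal F$ be the class of functions such that, for each integer $l$, $F(z,y)=c(z)\psi_l(y)$ when $z\in(l-1,l]$. We require the $\psi_l$ to be odd with a common Lipschitz constant, and $c$ to be continuous off the integers with $|c(z)|\le C(1+|z|)$.

**PROPOSITION 3.2.** *Let Assumption A hold. Take a local sequence, or a subsequence of one, along which $t_n=(2R_+)^{-1/2}\int v_n(L_a*v_n)\to t$. Put $\beta_n=\beta_0+\delta_n\langle\Delta_n,\varphi\rangle$ and $\zeta_n=\sqrt n(\hat\beta-\beta_n)$. Let $\zeta\sim N(0,I_q)$, $Z\sim N(t,1)$ and $N$ be independent. Then:*

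(a) *For interior $x$, $(\zeta_n,Z_n,N_n(x))\to(\zeta,Z,N)$ in distribution. Moments of every order are bounded uniformly in $n$ and $x$.*

(b) *For $F\in\mathcal F$, $\mathrm{Gain}_n(\tilde\theta_F,\theta_n)\to2t^2-E\{F(Z,N)-\sqrt2\,tN\}^2$.*

(c) *$t\ge0$ and $\limsup G_n(\theta_n)\le2\rho t^2$. If $\rho=1$, then $G_n(\theta_n)\to2t^2$.*

In the limit, then, one must estimate $\sqrt2\,tN$ from $(Z,N)$. The obvious choice $F=\sqrt2\,zy$ has regret at most 2 and produces a product of normal variables at the model. To obtain Gaussian tails we clip the second factor, as in Huber (1964) and the limited translation rules of Efron and Morris (1972). Clipping at $M$ loses the fraction $H(M)$ of $2t^2$. Lemma 3.1 shows that no other device loses a smaller fraction.

## 4. NORMAL LIMITS

We call $\tilde\theta$ *asymptotically normal with variance $V$* if, for almost every $x$, $\sqrt n\{\tilde\theta(x)-\theta(x)\}$ converges in distribution to $N(B(x),V(x))$ under $\theta=\theta_0$. The mean $B(x)$ is arbitrary. We call it *regular* if the same limit holds under $\theta=\theta_0+n^{-1/2}u'\varphi$ for every $u\in R^q$.

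**THEOREM 4.1.** *Let Assumption A hold and let $0<\gamma\le1$.*

(a) *If $\gamma\rho=1$ and $\tilde\theta$ keeps the fraction $\gamma$, then the points $x$ at which $\sqrt n\{\tilde\theta(x)-\theta_0(x)\}$ has a normal limit under $P_0$ form a null set.*

*Suppose now that $\gamma\rho<1$, and define $M$ by $H(M)=1-\gamma\rho$.*

(b) *If $\tilde\theta$ keeps the fraction $\gamma$ and is asymptotically normal with variance $V$, then $\int Vh\ge2M^2$. If it is also regular, then*

$$\int V(x)h(x)\,dx\ge q+2M^2. \tag{4.1}$$

(c) *For some $F\in\mathcal F$, the estimator $\tilde\theta_F$ keeps the fraction $\gamma$ and is regular and asymptotically normal, with $B=0$ and*

$$V(x)=|\varphi(x)|^2+2M^2/h(x).$$

*It attains equality in* (4.1).

The term $q$ is the integrated variance of $\hat f$, so $2M^2$ is the price of combining. It depends on the kernel and the dimension only through $\rho$. It does not depend on the design density, the bandwidth or the model. As $\gamma\rho\to1$, it grows like $4\log\{1/(1-\gamma\rho)\}$.

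**TABLE I.** Least Additional Variance of a Regular Asymptotically Normal Estimator

| $\gamma\rho$ | 0.5 | 0.849 | 0.9 | 0.99 | 1 |
|---|---|---|---|---|---|
| $2M^2$ | 0.33 | 2.00 | 2.79 | 8.39 | $\infty$ |

For $\rho=1$, the product rule $F=\sqrt2\,zy$ keeps the whole gain with additional variance 2. A regular asymptotically normal estimator with the same variance can keep at most about 85 percent.

## 5. NON-NORMAL LIMITS

We next ask how light the tails can be when almost all of the gain is kept. Define

$$p_x(u)=\limsup_nP_0\{|\xi_n(x)|>u\}.$$

**THEOREM 5.1.** *Let Assumption A hold with $\rho=1$, and let $0\le\alpha<1$.*

(a) *If $\tilde\theta$ has regret of order $\alpha$, then for almost every $x$*

$$\limsup_{u\to\infty}\frac{\log u}{u^2}\log p_x(u)\ge-\frac1{16(1-\alpha)}. \tag{5.1}$$

(b) *Let $M(z)=\{4(1-\alpha)\log\lceil z\rceil\}^{1/2}$ for $z>1$, let $M(z)=0$ otherwise, and put $F(z,y)=\sqrt2\,z\,[y]_{M(z)}$. Then $\tilde\theta_F$ has regret of order $\alpha$ and satisfies the reverse inequality in* (5.1) *at every interior $x$.*

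With bounded regret, Gaussian tails are therefore missed by exactly a logarithm in the exponent. Estimators that only choose the weight miss them by much more.

**THEOREM 5.2.** *Let Assumption A hold. Let $\tilde\theta=\hat f+\hat w\hat D$, where $\hat w$ is any real statistic not depending on $x$. Suppose that $\tilde\theta$ keeps a fraction $\gamma>0$. Then there is a constant $C$ such that, for every $\mathcal A\subset\mathcal X$ of positive measure,*

$$\int_{\mathcal A}p_x(u)\,dx\ge e^{-Cu}\qquad\text{for all large }u .$$

*In particular, a normal limit can hold only on a null set of points.*

The limit in Proposition 2.1 has exponential tails. Theorem 5.2 shows that another way of estimating the weight, including one with a separate bandwidth, cannot remove such tails while keeping a positive fraction of the gain.

## 6. CONCLUDING COMMENTS

The lower bounds allow the estimator to know the design density and the error law, so they remain valid when these are unknown. The constructions use this knowledge, and their purpose is to show that the bounds are sharp. The obstruction concerns tails, and does not imply that a normal approximation must be poor at the usual quantiles.

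Our constructions are proved to meet the local criterion of Definition 2.2. The lower bounds apply to stronger uniform criteria as well, but we do not claim that the constants remain sharp for them. We also do not treat the form $\hat D=\hat g-\hat f$ at nonconstant $\theta_0$, where the smoothing bias of $\theta_0$ changes the oracle.

Robustness to fixed misspecification can be added at no asymptotic cost. When $Z_n>n^{1/4}$, replace $\tilde\theta_F$ by the kernel estimator or the Fan–Ullah estimator, clipped at $\pm n$. By Proposition 3.2(a), this event has probability smaller than any power of $n$ along local sequences, so the theorems are unaffected. For a fixed continuous $\theta$ outside the model, expansion (7.8) below, with $\delta_n$ replaced by 1, shows that $Z_n/(na^{d/2})$ tends in probability to a positive constant. The replacement then occurs with probability tending to one.

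## 7. TECHNICAL LEMMAS AND PROOFS

We write $U_n=O_*(c_n)$ if $U_n/c_n$ is bounded in $L^p$ for every finite $p$. The letters $c$ and $C$ denote positive constants.

The even function $L$ is bounded and integrable. It is bounded because $\hat K$ is integrable. For integrability, note that $(1+|u|)k(u)$ is square integrable. Hence $\hat k$ and $|\hat k|$ lie in the Sobolev space $H^1$, and the inverse transform of $|\hat k|$ is integrable by the Cauchy–Schwarz inequality. Now use $\hat L=(\hat K+|\hat K|)/2$ and the product form of $K$.

**LEMMA 7.1.** *Let $h$ be any bounded density, let* (A4) *hold, let $J$ be bounded and integrable, and let $u_n,u_n'$ be uniformly bounded functions.*

(a) *Uniformly in $x$, $(na^d)^{-1}\sum_iJ_{xi}u_n(X_i)$ is $O_*(1)$, has mean $J_a*(u_nh)(x)$, and has variance $O((na^d)^{-1})$.*

(b) *The sum $(n^2a^d)^{-1}\sum_{i\ne j}J_{ij}u_n(X_i)u_n'(X_j)$ is $O_*(1)$ and equals $\int u_nh\,\{J_a*(u_n'h)\}+o_p(1)$.*

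(c) *$\max_i(na^d)^{-1}\sum_{j\ne i}|J_{ij}|=O_*(n^\eta)$ for every $\eta>0$.*

*Proof.* The mean and variance in (a) are direct calculations. Rosenthal's inequality bounds the $p$th absolute moment by $C\{1+(na^d)^{1-p}\}$. For (b), apply (a) to the sum over $j$ given $X_i$, and then apply the law of large numbers. For (c), bound a high power of the maximum by the sum of the powers. ∎

**LEMMA 7.2.** *Let $\varepsilon\sim N(0,I_n)$. Let $A_n$ be symmetric with $\operatorname{tr}A_n=0$, $2\operatorname{tr}A_n^2\to1$ and $\|A_n\|_{op}\to0$. Let $B_n$ have a fixed number of columns, with $B_n'B_n\to\Sigma$. Then $(\varepsilon'A_n\varepsilon,B_n'\varepsilon)$ converges in distribution to $N(0,1)\otimes N(0,\Sigma)$.*

*Proof.* The characteristic function at $(s,u)$ is

$$\det(I-2isA_n)^{-1/2}\exp\{-\tfrac12u'B_n'(I-2isA_n)^{-1}B_nu\}.$$

Expanding in the eigenvalues of $A_n$ gives the limit $\exp(-s^2/2-u'\Sigma u/2)$. ∎

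We apply Lemma 7.2 given the design, with its hypotheses holding in probability.

*Proof of Proposition* 2.1. Since $\theta=0$, the term $U_1$ in Lemma 3.1(d) of Fan and Ullah (1999) vanishes. That lemma then gives $a^{-1/2}(1-\hat\lambda)=c_0Q_n+o_p(1)$ for a constant $c_0\ne0$, where

$$Q_n=n^{-1}a^{-1/2}\sum_{i\ne j}\varepsilon_i\varepsilon_jK_{ij}\{h(X_i)+h(X_j)\}.$$

Hence $\sqrt n\,\hat\theta(x)=\sqrt n\,\hat\beta x+c_0Q_n\sqrt{na}\,\hat g(x)+o_p(1)$.

By Lemma 7.1, the squared Frobenius norm of the matrix of $Q_n$ has a positive limit. Its operator norm is at most its largest absolute row sum, which is $o_p(1)$. Given the design, $\sqrt n\,\hat\beta$ and $\sqrt{na}\,\hat g(x)$ are linear in $\varepsilon$. Their variances tend to $1$ and $R/h(x)$, and their covariance is $O_p(a^{1/2})$. Lemma 7.2 completes the proof. ∎

*Proof of Lemma* 2.3. With $\beta_n,\zeta_n$ as in Proposition 3.2, we have $\theta_n=\beta_n'\varphi+\delta_n\Delta_n^\perp$. The variables $\varphi(X_i)\Delta_n^\perp(X_i)$ are bounded and centered, and the truncation of $\hat\beta$ has exponentially small probability. Therefore

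$$\zeta_n-n^{-1/2}\sum_i\varphi(X_i)\varepsilon_i\to0\ \text{ in every }L^p,\qquad nE\|\hat f-\theta_n\|^2=n\delta_n^2\|\Delta_n^\perp\|^2+q+o(1). \tag{7.1}$$

Put $e_n=\hat f-\beta_n'\varphi=n^{-1/2}\zeta_n'\varphi$.

By Bernstein's inequality, $(na^d)^{-1}\sum K_{xi}\ge c$ outside an event of probability at most $e^{-cna^d}$, uniformly in $x\in\mathcal X$. The weights of $S$ are nonnegative with sum at most one. Lemma 7.1 thus shows that $na^d\operatorname{Var}\{S\varepsilon(x)\mid X\}$ is $O_*(1)$ uniformly in $x$, and tends in probability to $R/h(x)$ for interior $x$. For such $x$ it also gives

$$S\Delta_n^\perp(x)=(K_a*v_n)(x)/\sqrt{h(x)}+o_p(1),\qquad S\varphi(x)=\varphi(x)+o_p(1).$$

For either form of $\hat D$,

$$\hat D=S\varepsilon+\delta_n(S\Delta_n^\perp+\mathrm{rem}_n),\qquad E\|\mathrm{rem}_n\|^2\to0 .$$

Indeed, $\delta_n\mathrm{rem}_n=-Se_n$ in the residual form. In the other form it equals $-e_n+(S-I)\theta_0+\delta_n\langle\Delta_n,\varphi\rangle'(S-I)\varphi$, and $(S-I)\theta_0$ vanishes for constant $\theta_0$ unless $\sum K_{xi}=0$.

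It follows that $na^dE\|\hat D\|^2\to R$. Next, $\theta_n-\hat f=\delta_n\Delta_n^\perp-e_n$ and $E\langle\Delta_n^\perp,S\varepsilon\rangle=0$. Given the design, $e_n(x)$ is affine in $\varepsilon$ with coefficients $O(1/n)$, so $E\langle e_n,S\varepsilon\rangle=O(1/n)=o(\delta_n^2)$. Hence $E\langle\theta_n-\hat f,\hat D\rangle=\delta_n^2\{\kappa_n+o(1)\}$.

For $w=sa^{d/2}$, the gain is therefore $2s\{\kappa_n+o(1)\}-s^2\{R+o(1)\}$. Maximize over $0\le s\le a^{-d/2}$. ∎

*Proof of Lemma* 3.1. We fix $t$, introduce an integer $m$, and let first $n\to\infty$ and then $m\to\infty$. We write $o_m$ for quantities that do not depend on $n$ and vanish as $m\to\infty$.

*Step 1: the prior.* The kernel $L(u-u')$ defines a positive semidefinite Hilbert–Schmidt operator on $L^2((0,m)^d)$. By the spectral theorem, it is within Hilbert–Schmidt distance one of a kernel

$$\Omega(u,u')=J^{-1}\sum_{j=1}^J\chi_j(u)\chi_j(u'),\qquad \chi_j\in C_c^\infty((0,m)^d),$$

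for some integer $J$. Put $\sigma(u)^2=\int\Omega(u,u')^2du'$. Since $\int L^2=\int LK=R_+$, after multiplying the $\chi_j$ by a common constant we have

$$m^{-d}\!\int\sigma^2=2t^2,\qquad m^{-d}\!\int(\sigma-\sqrt2\,t)^2=o_m, \tag{7.2}$$

$$\bar\kappa:=m^{-d}\!\iint\Omega(u,u')K(u-u')\,du\,du'=\sqrt{2R_+}\,t+o_m .$$

Place $\lfloor1/(ma)\rfloor^d$ disjoint cubes $x_b+(0,ma)^d$ in $\mathcal X$, and put $\chi_{bj}(x)=\chi_j((x-x_b)/a)/\sqrt{h(x_b)}$. Draw uniform signs $s_b$ and uniform indices $j_b\in\{1,\dots,J\}$, all independently. Set

$$\Delta=\sum_bs_b\chi_{bj_b},\qquad\theta=\theta_0+\delta_n\Delta .$$

Let $P_1$ be the joint law of $\theta$ and the data.

These $\Delta$ are uniformly bounded. By selecting a worst $\Delta$ for each $n$, we see that Definition 2.2, Lemma 2.3 and (7.1) hold uniformly over the support of the prior.

Independence of the signs gives $E_1|\langle\Delta,\varphi\rangle|^2=O(a^d)$. So $v_n$ differs in $L^2$ by $o_p(1)$ from $\sum_bs_b\chi_{j_b}((\cdot-x_b)/a)$. Substitute this sum in $\kappa_n$. The diagonal terms converge to $\bar\kappa$ by the law of large numbers. The coefficients of $s_bs_{b'}$, $b\neq b'$, have absolute row sums $O(a^d)$, so the off-diagonal part has second moment $O(a^d)$. Thus $\kappa_n\to\bar\kappa$ in probability, and by bounded convergence

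$$\liminf_nE_1\mathrm{Gain}_n(\tilde\theta,\theta)\ge2\rho t^2-r(2\rho t^2)+o_m. \tag{7.3}$$

*Step 2: change of measure.* Put $\tau=a^{d/4}$ and

$$U_{bj}=(na^d)^{-1/2}\sum_i\{Y_i-\theta_0(X_i)\}\chi_{bj}(X_i),\qquad\Gamma_{b,jl}=(na^d)^{-1}\sum_i\chi_{bj}(X_i)\chi_{bl}(X_i).$$

By Bernstein's inequality, there are design events $\mathcal D_n$ with probability tending to one on which $\Gamma_{b,jl}\to\int\chi_j\chi_l$ uniformly in $b$. The likelihood ratio of the data is $\Lambda=\prod_b\Lambda_b$, where

$$\Lambda_b=J^{-1}\sum_je^{-\tau^2\Gamma_{b,jj}/2}\cosh(\tau U_{bj}).$$

Under $P_0$ and given the design, the $\Lambda_b$ are independent with mean one. Uniformly on $\mathcal D_n$,

$$E_0\{(\Lambda_b-1)^2\mid X\}=J^{-2}\sum_{j,l}\cosh(\tau^2\Gamma_{b,jl})-1=(ma)^d\{t^2+o(1)\},$$

because $J^{-2}\sum_{j,l}(\int\chi_j\chi_l)^2=\int\sigma^2$. Also $E_0\{|\Lambda_b-1|^3\mid X\}=O(\tau^6)=o(a^d)$.

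For $1<p\le2$ and $y\ge0$,

$$y^p\le1+p(y-1)+\tfrac12p(p-1)(y-1)^2+C|y-1|^3 .$$

Multiplying over the cubes gives $E_0(\Lambda^p1_{\mathcal D_n})\le\exp\{p(p-1)t^2/2+o(1)\}$. By Hölder's inequality, any events $\mathcal E_n$ determined by the data satisfy

$$P_1(\mathcal E_n)\le e^{(p-1)t^2/2}P_0(\mathcal E_n)^{1-1/p}+o(1). \tag{7.4}$$

Taking $p=1+\eta$ and using (3.1), we obtain for $x\in\mathcal A$

$$\limsup_nP_1\{|W_n(x)|>\sqrt2\,tM(x)\}\le e^{-\eta^2t^2/2}. \tag{7.5}$$

*Step 3: the posterior mean.* For a random function $W$, write $|||W|||^2=\int_{\mathcal X}E_1W(x)^2dx$. Let $\xi_n^*(x)=\sqrt{nh(x)}\,E_1\{\theta(x)-\theta_0(x)\mid\text{data}\}$. For $x=x_b+au$ in cube $b$,

$$\xi_n^*(x)=\frac{\sqrt{h(x)}\sum_j\chi_{bj}(x)e^{-\tau^2\Gamma_{b,jj}/2}\sinh(\tau U_{bj})}{\tau\sum_je^{-\tau^2\Gamma_{b,jj}/2}\cosh(\tau U_{bj})}.$$

Since $|\sinh y|\le|y|\cosh y$, this is at most $C\max_j|U_{bj}|$ in absolute value. Under $P_1$,

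$$U_{bj}=U^\circ_{bj}+\tau s_b\Gamma_{b,jj_b},\qquad U^\circ_{bj}=(na^d)^{-1/2}\sum_i\varepsilon_i\chi_{bj}(X_i).$$

Both $U^\circ_{bj}$ and $\Gamma_{b,jl}$ are $O_*(1)$ uniformly in $b$. As $\tau\to0$, it follows that $\xi_n^*(x)-J^{-1}\sum_j\chi_j(u)U^\circ_{bj}\to0$ in $L^2(P_1)$, uniformly over the cubes.

Given the design, $J^{-1}\sum_j\chi_j(u)U^\circ_{bj}$ is centered normal with variance

$$\hat\sigma(x)^2=J^{-2}\sum_{j,l}\chi_j(u)\chi_l(u)\Gamma_{b,jl}.$$

Write it as $\hat\sigma(x)N^*(x)$. Where $\hat\sigma(x)=0$, or $x$ lies in no cube, set $N^*(x)=\varepsilon_1$. Then each $N^*(x)$ is exactly standard normal under $P_1$. Furthermore $\hat\sigma(x)-\sigma(u)\to0$ in $L^2(P_1)$ uniformly, and the cubes cover all but a vanishing part of $\mathcal X$. By (7.2),

$$\limsup_n|||\xi_n^*-\sqrt2\,tN^*|||=o_m. \tag{7.6}$$

*Step 4: conclusion.* The projection property of the posterior mean gives

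$$nE_1\|\tilde\theta-\theta\|^2=n\delta_n^2E_1\|\Delta\|^2-|||\xi_n^*|||^2+|||\xi_n-\xi_n^*|||^2 .$$

With (7.1), this yields $E_1\mathrm{Gain}_n\le q+|||\xi_n^*|||^2-|||\xi_n-\xi_n^*|||^2+o(1)$. From (7.3) and (7.6),

$$\limsup_n|||\xi_n-\xi_n^*|||^2\le q+2(1-\rho)t^2+r(2\rho t^2)+o_m .$$

Also $|||\xi_n-\xi_n^\circ|||^2=nE_1|\hat\beta-\beta_0|^2\to q$, since $n\delta_n^2E_1|\langle\Delta,\varphi\rangle|^2=O(a^{d/2})$. For both choices of $W_n$, therefore,

$$\limsup_n|||W_n-\sqrt2\,tN^*|||\le2\sqrt q+\{2(1-\rho)t^2+r(2\rho t^2)\}^{1/2}+o_m. \tag{7.7}$$

On the other hand, at each $x$,

$$(W_n-\sqrt2\,tN^*)^2\ge2t^2\Big[(|N^*|-M)_+^2-N^{*2}\,1\{|W_n|>\sqrt2\,tM\}\Big].$$

Take expectations and integrate over $\mathcal A$. By the Cauchy–Schwarz inequality, (7.5) and Fatou's lemma, the last term in the bracket contributes at most $\sqrt3\,e^{-\eta^2t^2/4}$ in the limit. Comparing with (7.7) and letting $m\to\infty$ proves (3.2). ∎

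*Proof of Proposition* 3.2. (a) Write $Z_n=\hat\varepsilon'A\hat\varepsilon$, where $A$ is symmetric with zero diagonal. Lemma 7.1 shows that $2\operatorname{tr}A^2$ is $O_*(1)$ and tends to one in probability, and that $\|A\|_{op}=O_*(a^{d/2}n^\eta)$ for every $\eta>0$.

We have $\hat\varepsilon=\varepsilon+\mathbf d-\mathbf B\zeta_n$, where $\mathbf d_i=\delta_n\Delta_n^\perp(X_i)$ and $\mathbf B$ has rows $n^{-1/2}\varphi(X_i)'$. Here $|\mathbf d|=O(a^{-d/4})$ and $\|\mathbf B\|_{op}=O(1)$. Given the design, $\varepsilon'A\mathbf d$ and $\varepsilon'A\mathbf B$ are centered normal. Bounding their standard deviations, and the remaining cross terms, by the operator norm gives

$$Z_n=\varepsilon'A\varepsilon+\mathbf d'A\mathbf d+O_*\big((1+\sqrt n\,\delta_n)a^{d/2}n^\eta\big). \tag{7.8}$$

The remainder vanishes for small $\eta$. By Lemma 7.1(b), $\mathbf d'A\mathbf d$ is $O_*(1)$ and equals $t_n+o_p(1)$. The conditional $L^p$ norm of $\varepsilon'A\varepsilon$ is at most $C_p(\operatorname{tr}A^2)^{1/2}$, so $Z_n=O_*(1)$.

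Let $\ell_i(x)=\{R_+na^dh(X_i)\}^{-1/2}L_{xi}$ and $\mu_n(x)=\ell(x)'\mathbf d$. By Lemma 7.1(a), uniformly in $x$, we have $\mathbf B'\ell(x)=O_*(a^{d/2})$ and

$$N_n(x)=\ell(x)'\varepsilon+\mu_n(x)+O_*(a^{d/2}). \tag{7.9}$$

Moreover $|\ell(x)|$ and $a^{-d/4}\mu_n(x)$ are $O_*(1)$, and

$$a^{-d/4}\mu_n(x)-R_+^{-1/2}(L_a*v_n)(x)\to0\quad\text{in }L^2. \tag{7.10}$$

For interior $x$, $|\ell(x)|\to1$ in probability. Now (7.1) and Lemma 7.2 give (a).

(b) For uniformly bounded $u_n$ and an odd Lipschitz function $\psi$, put

$$I_n(u_n,\psi)=a^{-d/4}\int_{\mathcal X}u_n(x)\psi(N_n(x))\,dx .$$

We claim that its $L^2$ norm is at most $C\operatorname{Lip}(\psi)$, and that

$$I_n(u_n,\psi)-R_+^{-1/2}E\{N\psi(N)\}\int u_n(L_a*v_n)\to0\quad\text{in }L^2. \tag{7.11}$$

Dropping the remainder in (7.9) changes $I_n$ by $\operatorname{Lip}(\psi)\,O_*(a^{d/4})$. After this change, each derivative $\partial I_n/\partial\varepsilon_i$ is at most $C\operatorname{Lip}(\psi)a^{d/4}n^{-1/2}$ in absolute value. The Gaussian Poincaré inequality bounds the variance given the design by $C\operatorname{Lip}(\psi)^2a^{d/2}$.

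For the conditional mean, consider $\bar\psi(\mu,s)=E\psi(\mu+sN)$. Since $\psi$ is odd, $|\bar\psi(\mu,s)|\le\operatorname{Lip}(\psi)|\mu|$. Since $\partial\bar\psi/\partial\mu=s^{-1}E\{N\psi(\mu+sN)\}$, we have $\bar\psi(\mu,s)=\mu[E\{N\psi(N)\}+o(1)]$ as $(\mu,s)\to(0,1)$. Substituting $(\mu_n(x),|\ell(x)|)$ and using (7.10) proves the claim.

Writing $F$ for $F(Z_n,N_n(x))$, we have

$$\mathrm{Gain}_n(\tilde\theta_F,\theta_n)=2E\Big[a^{-d/4}\!\int v_nF\Big]-2E\Big[\zeta_n'\!\int\varphi\sqrt h\,F\Big]-E\!\int F^2 .$$

By (a), the last expectation tends to $EF(Z,N)^2$. Split the first two according to the events $\{l-1<Z_n\le l\}$. On the $l$th event, the quantities in brackets are $c(Z_n)I_n(v_n,\psi_l)$ and $a^{d/4}c(Z_n)\zeta_n'I_n(\varphi\sqrt h,\psi_l)$.

By the Cauchy–Schwarz inequality and the moment bounds in (a), the $l$th contributions are $O(1/(1+l^2))$ uniformly in $n$. We may therefore apply (7.11) term by term. The gain tends to $2\sqrt2\,tE\{NF(Z,N)\}-EF(Z,N)^2$, which is (b).

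(c) By Plancherel's identity, $t_n\ge0$ and $\kappa_n\le\sqrt{2R_+}\,t_n$, with equality in the latter if $\rho=1$. Apply Lemma 2.3. ∎

*Proof of Theorem* 4.1. Part (a) follows from Theorem 5.1(a) with $\alpha=0$, proved below, because a normal limit makes the left side of (5.1) equal to $-\infty$.

(b) Suppose that, for almost every $x$, $W_n(x)\to N(\sqrt{h(x)}B(x),\omega(x)^2)$ under $P_0$. Fix $0<\eta\le1$ and put

$$M(x)=(1+\eta)\omega(x)/\sqrt2+\eta,\qquad\mathcal A_t=\{x:\sqrt{h(x)}\,|B(x)|<\sqrt2\,t\eta\}.$$

Since $P(|N|\ge z)\le e^{-z^2/2}$, condition (3.1) holds almost everywhere on $\mathcal A_t$. Divide (3.2) by $2t^2$, let $t\to\infty$, and then let $\eta\to0$. This gives

$$\int H(\omega(x)/\sqrt2)\,dx\le1-\rho+(1-\gamma)\rho=1-\gamma\rho .$$

By Jensen's inequality, $\int\omega\ge\sqrt2M$, where $M$ is the constant in the theorem. Hence $\int\omega^2\ge2M^2$. The first assertion follows on taking $W_n=\xi_n$ and $\omega^2=hV$.

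For a regular estimator we use the standard argument for the convolution theorem of Hájek (1970). Fix $x$ and write $\varphi=\varphi(x)$. Let $(W,\zeta)$ be any subsequential limit under $P_0$ of $\sqrt n(\tilde\theta(x)-\hat f(x),\hat\beta-\beta_0)$. By (7.1), Le Cam's third lemma and regularity,

$$E\exp\{is(W+\varphi'\zeta-\varphi'u)+u'\zeta-u'u/2\}=\exp(isB-s^2V/2)$$

for all real $s$ and $u$. The left side is entire in $u$. Setting $u=-is\varphi$ shows that $W\sim N(B,V-|\varphi|^2)$. We may thus take $W_n=\xi_n^\circ$ and $\omega^2=h(V-|\varphi|^2)$. As $\int|\varphi|^2h=q$, we obtain (4.1).

(c) Put $s=\sqrt2M$ and let $p_0$ be the $N(0,s^2)$ density. For a positive integer $l_0$ and a function $Q$ to be chosen, let

$$F(z,y)=\sqrt2\,z\,[y]_M\quad(z>l_0),\qquad F(z,y)=Q(y)\quad(z\le l_0).$$

We choose $Q$ so that $F(Z,N)$ has density exactly $p_0$ when $t=0$.

Let $T=\sqrt2\,|[N]_M|\in(0,s]$. When $t=0$, the event $\{Z>l_0\}$ contributes to the law of $F(Z,N)$ the subdensity

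$$p_1(u)=\tfrac12E\big[T^{-1}\Phi'(u/T)\,1\{T<|u|/l_0\}\big].$$

If $|u|\ge s$, the function $T\mapsto T^{-1}\Phi'(u/T)$ increases on $(0,s]$, so $p_1(u)\le p_0(u)/2$. If $|u|<s$, only values $T<s$ contribute, and there $T$ has density less than one. Hence $p_1(u)\le\frac12\int_{l_0}^\infty z^{-1}\Phi'(z)\,dz$. Choose $l_0$ so that this is at most $p_0(s)/2$. Then $p_1\le p_0/2$ everywhere.

Consequently $p_2=(p_0-p_1)/\Phi(l_0)$ is an even probability density with $p_0/2\le p_2\le2p_0$. Let $Q$ be the increasing map that carries $N(0,1)$ to $p_2$. It is odd, and $F(Z,N)$ has density $p_1+\Phi(l_0)p_2=p_0$ when $t=0$.

We check that $Q$ is Lipschitz. It is locally Lipschitz because $p_2$ is locally bounded below. For almost every $y\ge0$, $Q'(y)$ is the standard normal hazard rate at $y$ divided by the hazard rate of $p_2$ at $Q(y)$. The former is at most $1+y$. The bounds on $p_2$ show that the latter is at least $c\{1+Q(y)\}$. They also give $\Phi(-y)\ge\Phi(-Q(y)/s)/2$, whence $1+Q(y)\ge c(1+y)$. So $Q'$ is bounded and $F\in\mathcal F$.

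The sequence $\theta_0+n^{-1/2}u'\varphi$ is local with $t=0$. Proposition 3.2(a) therefore gives regularity and the stated limit. For general $t\ge0$,

$$E\{F(Z,N)-\sqrt2\,tN\}^2\le2+2t^2H(M)+\Phi(l_0-t)\,E\{Q(N)-\sqrt2\,tN\}^2\le2t^2H(M)+C,$$

with $C$ independent of $t$. By Proposition 3.2(b) and (c), the limiting gain is at least $2\gamma\rho t^2-C\ge\gamma\limsup G_n-C$. Since $t_n$ is bounded along every local sequence, a subsequence argument finishes the proof. ∎

*Proof of Theorem* 5.1. (a) If the assertion fails, there are $0<\eta\le1$, $u_0$, and a set $\mathcal A$ of positive measure such that

$$p_x(u)\le\exp\Big\{-\frac{(1+\eta)^4u^2}{16(1-\alpha)\log u}\Big\}\qquad(x\in\mathcal A,\ u\ge u_0).$$

Take $M^2=4(1-\alpha)(\log t)/(1+\eta)$ and $u=\sqrt2\,tM$. As $\log u\sim\log t$, condition (3.1) holds for $W_n=\xi_n$ and all large $t$. The left side of (3.2) is $t^{2-2(1-\alpha)/(1+\eta)+o(1)}$, while the right side is $O(t^{2\alpha})$. The first exponent is the larger, which is a contradiction.

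(b) Write

$$F(Z,N)-\sqrt2\,tN=\sqrt2(Z-t)[N]_{M(Z)}+\sqrt2\,t\,([N]_{M(Z)}-N).$$

Its second moment is at most

$$4+4t^2EH(M(Z))\le4+4t^2E\{\max(Z,1)^{-2(1-\alpha)}\}\le C(1+2t^2)^\alpha,$$

where the last step follows by splitting at $Z=t/2$. Proposition 3.2 now gives regret of order $\alpha$.

Under $P_0$, $\xi_n(x)$ converges in distribution to $F(Z,N)+\sqrt{h(x)}\,\varphi(x)'\zeta$ with $t=0$. Since $|F(z,y)|\le z_+\{8(1-\alpha)\log(1+z_+)\}^{1/2}$, the event $|F(Z,N)|\ge u$ requires $Z^2\ge(1-o(1))u^2/\{8(1-\alpha)\log u\}$. Therefore

$$P\{|F(Z,N)|\ge u\}\le\exp\Big\{-\frac{(1-o(1))u^2}{16(1-\alpha)\log u}\Big\}.$$

For fixed $0<\eta<1$, the normal summand exceeds $\eta u$ in absolute value with probability at most $e^{-cu^2}$. Apply the last display at $(1-\eta)u$ and let $\eta\to0$. ∎

*Proof of Theorem* 5.2. Write $\xi_n^\circ=T_nD_n$, where $T_n=\hat w(R/a^d)^{1/2}$ and $D_n=(na^dh/R)^{1/2}\hat D$. Let $|\cdot|_2$ be the norm of $L^2(\mathcal X,dx)$.

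Under $P_0$, the proof of Lemma 2.3 gives $\hat D(x)=S\varepsilon(x)+O_*(n^{-1/2})$ uniformly in $x$. So $D_n(x)$ is $O_*(1)$ uniformly, and is asymptotically standard normal at interior points. Its values at distinct interior points $x,x'$ are asymptotically independent, because $(na^d)^{-1}\sum_iK_{xi}K_{x'i}$ has mean tending to zero. Computing means and variances, we get for each $t>0$, in $P_0$-probability,

$$|D_n|_2^2\to1,\qquad\int_{\mathcal A}1\{|D_n(x)|>t\}\,dx\to2|\mathcal A|\Phi(-t). \tag{7.12}$$

Now use the prior from the proof of Lemma 3.1. Neither (7.4) nor (7.7) relied on (3.1). By (7.7), for every large $t$ we can choose $m$ so that

$$\limsup_n|||\xi_n^\circ-\sqrt2\,tN^*|||^2\le2t^2(1-\gamma\rho/2).$$

Put $c_1=\gamma\rho/8$ and $\mathcal E_n=\{|\xi_n^\circ|_2>\sqrt2\,c_1t\}$. Outside $\mathcal E_n$,

$$|\xi_n^\circ-\sqrt2\,tN^*|_2^2\ge2t^2(|N^*|_2^2-2c_1|N^*|_2).$$

Since $E_1|N^*|_2^2=1$ and $E_1|N^*|_2^4\le3$, it follows that

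$$|||\xi_n^\circ-\sqrt2\,tN^*|||^2\ge2t^2\big[1-2c_1-\{3P_1(\mathcal E_n)\}^{1/2}\big].$$

Hence $\liminf P_1(\mathcal E_n)\ge(\gamma\rho)^2/48$. By (7.4) with $p=2$, $\liminf P_0(\mathcal E_n)\ge ce^{-t^2}$, with $c$ independent of $t$.

The first limit in (7.12) gives the same lower bound for $P_0(|T_n|>c_1t)$. The second then gives

$$\liminf_n\int_{\mathcal A}P_0\{|\xi_n^\circ(x)|>c_1t^2\}\,dx\ge2c|\mathcal A|e^{-t^2}\Phi(-t).$$

Set $c_1t^2=2u$. The difference $\xi_n(x)-\xi_n^\circ(x)$ has a centered normal limit whose variance is bounded in $x$. Fatou's lemma therefore yields

$$\int_{\mathcal A}p_x(u)\,dx\ge c|\mathcal A|e^{-Cu}-e^{-cu^2}$$

for large $u$. This is the stated bound after increasing $C$.

Finally, suppose that normal limits held on a set of positive measure. Their means and variances would be bounded on a subset of positive measure, contradicting the bound. ∎
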